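\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\Real}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Search}{\mathrm{Search}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}

\begin{document}
\begin{frontmatter}

\title{Exact Sparse Subspace Clustering of Separated Data by Approximate Nearest Neighbour Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sparse Subspace Clustering (SSC) regresses each of $N$ points on all the others, at quadratic cost. Nearest neighbour filtering was proposed to remove this cost, but it can change the solution and its neighbour search can itself be quadratic. We show that approximate neighbour search suffices to find small candidate sets on which the Lasso form of SSC has exactly its original solutions. The hypothesis is a form of the inequality $\mu<r$ between incoherence and inradius that underlies the guarantees of SSC. When the ambient dimension, $1/r$ and the logarithm of the inverse penalty are $N^{o(1)}$, the running time is $N^{2-\Omega(1)}$ for any number of subspaces, provided that $r\le1/2$, $\mu\le r^{1+\beta}$ and clusters have at most $N^{1-\delta}$ points, with $\beta,\delta>0$ fixed. For noise free random points, polynomially many on each subspace of dimension $O(\log N)$, no margin is needed: every column on which SSC makes no false connection is obtained in time $N^{2-\Omega(1)}$ in total. Under the Orthogonal Vectors Hypothesis the exponent must tend to $2$ as $\beta\to0$. This holds for any clustering algorithm, on worst case noise free data with outliers that SSC labels perfectly.
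\end{abstract}

\end{frontmatter}

\section{Introduction}

Many large datasets lie close to a union of low dimensional subspaces. Subspace clustering asks which point belongs to which subspace. Formally, we are given unit vectors $\vc X=[\vc x_1,\dots,\vc x_N]\in\Real^{D\times N}$, $D\ge2$, near unknown subspaces $\mathcal S_1,\dots,\mathcal S_p$, and we seek their labels. The number of points from $\mathcal S_\ell$ is written $N_\ell$.

Sparse Subspace Clustering (SSC) \cite{EV} fixes a penalty $\lambda\in(0,1)$ and solves
\begin{equation}\label{eq:ssc}
\min_{\vc z_i}\ \lambda\|\vc z_i\|_1+\frac12\Big\|\vc x_i-\sum_{j\ne i}Z_{ji}\vc x_j\Big\|^2
\end{equation}
for each column $\vc z_i$ of a matrix $\vc Z$. It then segments the graph with weights $|\vc Z|+|\vc Z|^\top$. An edge between different subspaces is a \emph{false connection}.

Even one gradient step on all $N$ problems touches $N^2$ pairs. Tierney, Guo and Gao \cite{TGG} therefore proposed kSSC, which restricts the sum in \eqref{eq:ssc} to the set $\Omega_i$ of $k$ nearest neighbours of $\vc x_i$. Their aim was the accuracy of SSC at linear cost. Two obstacles remain:
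\begin{itemize}
\item their analysis concerns the labels of the neighbours, and does not show that $\Omega_i$ contains the support chosen by SSC;
\item it assumes exact neighbours, whereas fast search in high dimension is approximate.
\end{itemize}
This leaves open whether the quadratic cost of SSC can be avoided under the conditions that make SSC succeed.

{\bf Our Contributions:} We reduce exact filtering for SSC to approximate neighbour search. The gap that the search must resolve is essentially the gap in the success condition of SSC. This gives truly subquadratic algorithms, meaning time $N^{2-\Omega(1)}$, when the gap is polynomial and neither the ambient dimension nor the clusters are too large. We also prove a converse reduction, and a conditional lower bound showing that the saving must vanish with the exponent of the gap. Section~\ref{sec:back} reviews earlier work. Section~\ref{sec:main} presents the method and its complexity, and Section~\ref{sec:random} applies it to randomly sampled subspaces. Section~\ref{sec:conc} lists the limitations. All proofs are in the appendices.

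\section{Background and Related Work}\label{sec:back}

Soltanolkotabi and Cand\`es \cite{SC} showed that SSC makes no false connections when $\mu<r$. Here $r$ is the inradius of the symmetrised convex hull of a cluster with one point left out, and $\mu$ is the largest inner product between a dual direction and a point of another cluster. Versions for \eqref{eq:ssc} and for noisy data are given in \cite{WX,SEC}.

Scalable variants fall into two groups. Sampling methods \cite{PZY,MB,AGR} use a small dictionary. It must represent every subspace, so comparing it with all points costs at least $Np$. This is essentially quadratic when there are many small clusters. Greedy and thresholding methods \cite{YRV,PCS,HB} compare all pairs, and the same has been observed of the neighbour search in kSSC \cite{AGR}. ORGEN \cite{YLRV} is closest in spirit to our method. It locates the support in a cap around the residual, but scans all points to find that cap. Safe screening rules for the Lasso \cite{XWR,FGS} also scan every point. Our last step is a sphere test of their kind.

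Approximate neighbours have been used to accelerate greedy coordinate descent \cite{DRT}, where the error of the search enters the convergence guarantee. We know of no earlier method that obtains the exact SSC solutions in truly subquadratic time from a condition of the type $\mu<r$.

Our search routines are known ones. One is locality sensitive hashing \cite{AI}. The other is Valiant's amplification by tensor powers and matrix multiplication \cite{Val,KKK}. The role of the ratio of logarithms of the two thresholds in inner product search was identified in \cite{APRS,Chen}. Our lower bound builds on the hardness of gap subset queries \cite{ARW} and on Rubinstein's protocol \cite{Rub}. What is new here is the passage between these problems and exact SSC.

\section{Exact Filtering by Approximate Search}\label{sec:main}

We use standard Lasso duality \cite{XWR}. All solutions of \eqref{eq:ssc} have the same residual $\vc e_i=\vc x_i-\vc X\vc z_i$. It is the projection of $\vc x_i$ onto
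\[
\{\vc e:|\ip{\vc e}{\vc x_j}|\le\lambda\text{ for all }j\ne i\},
\]
so $\|\vc e_i\|\le1$. Every solution is supported in the active set
\[
E_i=\{j\ne i:|\ip{\vc e_i}{\vc x_j}|=\lambda\}.
\]
Restricting \eqref{eq:ssc} to any $\Omega_i\supseteq E_i$ therefore leaves its solutions unchanged. Conversely, if the residual of a restricted problem satisfies all the omitted constraints strictly, then it equals $\vc e_i$ and no omitted index is active.

\begin{defn}
Let $0<\mu<r\le1$. Column $i$ is \emph{$(r,\mu,n)$-separated} if $\vc v_i=(r/\lambda)\vc e_i$ satisfies $\|\vc v_i\|\le1$ and $|\ip{\vc v_i}{\vc x_j}|\le\mu$ for all but at most $n$ indices $j\ne i$. The remaining indices are called \emph{exceptional}.
\end{defn}

The norm condition always holds for $r=\lambda$. For noise free data satisfying the Lasso form of the condition $\mu<r$ \cite{WX}, every column is separated with these $r,\mu$ and with $n=\max_\ell N_\ell$. The definition assumes nothing about the nearest neighbours of $\vc x_i$ itself.

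\begin{defn}
A \emph{safe $(r,\mu,n)$ filter} gives for each $i$ either a set $\Omega_i\supseteq E_i$ with $|\Omega_i|\le n$, or an abstention. It may abstain only on columns that are not $(r,\mu,n)$-separated.
\end{defn}

For $0<t<s$, the problem $\Search(s,t)$ is batch approximate neighbour search. The input is $M$ queries and $M$ data vectors in the unit ball of $\Real^D$. For each query $\vc q$ one must return a data vector $\vc y$ with $|\ip{\vc q}{\vc y}|>t$, or ``none''. The answer ``none'' is allowed only if $|\ip{\vc q}{\vc y}|<s$ for all $\vc y$. Running times of our algorithms count arithmetic operations.

Our two central theorems are proved in \ref{app:red}. First, filtering reduces to search.

\begin{thm}\label{thm:main}
Let $0<\mu<t<s<r\le1$, $\Delta=\min\{r-s,t-\mu\}$ and $1\le n\le N$. Suppose that for all $M\le2N$, $\Search(s,t)$ can be solved with probability $2/3$ in time $BM^\alpha$, where $1\le\alpha\le2$ and $B\ge D$. Then for every $\vc X$, Algorithm~\ref{alg} returns a safe $(r,\mu,n)$ filter with probability at least $1-1/N$, in time
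\[
B\,N^\alpha n^{2-\alpha}\Big(D\log\frac{N}{\lambda\Delta}\Big)^{O(1)}.
\]
\end{thm}

Second, a truly subquadratic filter gives a truly subquadratic search, at thresholds that differ by a factor $1+O(r^2)$.

\begin{thm}\label{thm:conv}
Let $0<\mu<r<1/\sqrt2$. Put $s_0=r/\sqrt{1-r^2}$, $t=\mu/\sqrt{1-r^2}$ and $\lambda=s_0t/2$. Suppose that a safe $(r,\mu,1)$ filter for $N$ points in dimension $D'=D+O(t^{-2}\log M)$ can be computed with probability $2/3$ in time $BN^\alpha$, where $\alpha\ge1$ and $B\ge D'$. Then for every $s>s_0$, $\Search(s,t)$ in dimension $D$ can be solved with probability $2/3$ in time $O(BM^{1+\alpha/2}\log M)$.
\end{thm}

\subsection{Optimisation}

The vector $\vc v_i$ minimises $f_i(\vc v)=\frac12\|\vc v-(r/\lambda)\vc x_i\|^2$ over
\[
P_i=\{\vc v:|\ip{\vc v}{\vc x_j}|\le r\text{ for all }j\ne i\}.
\]
We run the ellipsoid method \cite{GLS} on all $N$ problems together and send the centres to the search routine as one batch.

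The difficulty is that approximate search cannot test membership in $P_i$. Many inner products between $t$ and $r$ can hide one above $r$. Our remedy is to cut along constraints that need not be violated. If the search finds far more than $n$ points with inner product above $t$, then a random one of them is probably not exceptional. Its inner product with the optimum is then at most $\mu<t$, so it separates the current centre from the optimum. If the search finds few such points, we can afford to list every relevant one.

Set
\[
T=1+\Big\lceil6D(D+1)\log\frac2{\lambda\Delta}\Big\rceil,\qquad K=2T(n+1).
\]
Lemma~\ref{lem:list} turns search into a listing routine with two possible answers for a query $\vc c$. A \emph{complete} answer is the set $\{j:|\ip{\vc c}{\vc x_j}|\ge s\}$. A \emph{crowded} answer is a set of $K+1$ indices with $|\ip{\vc c}{\vc x_j}|>t$.

\begin{algorithm}[!t]
\caption{Safe filter, run for all columns $i$ in parallel}\label{alg}
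\begin{algorithmic}[1]
\FOR{$\lceil3\log_2N\rceil$ runs}
\STATE Start with the ball of radius $1/\lambda$ about the origin
\FOR{$T$ rounds, with $\vc c$ the centre of the current ellipsoid}
\IF{$\|\vc c\|>1$}
\STATE $\vc g=\vc c$
\ELSIF{the list for $\vc c$ is crowded}
\STATE $\vc g=\mathrm{sign}(\ip{\vc c}{\vc x_j})\vc x_j$ for a uniformly random listed $j$
\ELSIF{some listed $j\ne i$ has $|\ip{\vc c}{\vc x_j}|>r$}
\STATE $\vc g=\mathrm{sign}(\ip{\vc c}{\vc x_j})\vc x_j$
\ELSE
\STATE Record $\vc c$ and its list without $i$. Set $\vc g=\nabla f_i(\vc c)$, ending the run if $\vc g=\vc 0$
\ENDIF
\STATE Pass to the smallest ellipsoid containing the half where $\ip{\vc g}{\vc v-\vc c}\le0$
\ENDFOR
\ENDFOR
\STATE Let $\hat{\vc c}$ be the recorded centre with least $f_i$, and $\Omega$ its list. Abstain if there is none or $|\Omega|>n$
\STATE Compute $u\in[f_\Omega,f_\Omega+\Delta^2/4]$, where $f_\Omega$ is the minimum of $f_i$ under the constraints in $\Omega$ alone
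\RETURN $\Omega$ if $f_i(\hat{\vc c})\le u+\Delta^2/4$, and abstain otherwise
\end{algorithmic}
\end{algorithm}

\subsection{Segmentation}

After filtering one proceeds as in kSSC, with $k\le n$. A gradient step on all restricted problems costs $O(NnD)$, which is within the bound of Theorem~\ref{thm:main}. For rational input each restricted problem can also be solved exactly. Clarkson's sampling method \cite{Cla}, with convex quadratic programming \cite{KTK} for its small subproblems, takes expected time $n$ times a polynomial in $D$, $\log n$ and the precision. If no column abstains, the result is an SSC matrix, so any segmentation guarantee for SSC applies unchanged.

\subsection{Complexity Analysis}

From now on we assume that
\begin{equation}\label{eq:regime}
D\le N^{o(1)}\quad\text{and}\quad\log(1/\lambda)\le N^{o(1)}.
\end{equation}
The following consequence is proved in \ref{app:search}.

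\begin{cor}\label{cor:fast}
Assume \eqref{eq:regime}, $\mu\ge N^{-o(1)}$, and that $r/\mu$ is bounded away from $1$. A safe $(r,\mu,n)$ filter can be computed with probability $1-1/N$ in time
\[
N^{2+o(1)}(n/N)^\theta,\qquad\theta=\frac{\log(r/\mu)}{4\log(3/\mu^2)}.
\]
If $r\le1/2$, $\mu=r^{1+\beta}$ and $n\le N^{1-\delta}$, the time is at most $N^{2-\delta\beta/(16+8\beta)+o(1)}$.
\end{cor}

The number of subspaces does not appear in this bound. The saving vanishes as $\beta\to0$, and the next theorem shows that it must. The Orthogonal Vectors Hypothesis (OVH) states that for every $\varepsilon>0$ there is $c$ such that no randomised word RAM algorithm decides in time $O(M^{2-\varepsilon})$ whether two lists of $M$ vectors in $\{0,1\}^{c\log M}$ contain an orthogonal pair. It follows from the randomised Strong Exponential Time Hypothesis \cite{Wil}. The \emph{affinity} of two $d$-dimensional subspaces is the root mean square of the cosines of their principal angles.

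\begin{thm}\label{thm:hard}
Assume OVH. For every $\varepsilon>0$ there are $\beta,C>0$ such that no randomised word RAM algorithm with running time $O(N^{2-\varepsilon})$ labels, with probability $2/3$, every dataset with the following properties.
\begin{enumerate}
\item $D\le(\log N)^C$ and $(\log N)^{-C}\le\lambda\le1/\log N$.
\item Each point lies exactly on a subspace or is an outlier. The subspaces have a common dimension $d$, and each contains $d+1$ data points in general position.
\item All affinities between distinct subspaces, and the norms of all projections of outliers onto subspaces, are at most $(\log N)^{-2}$.
\item Every column is $(\lambda,\lambda^{1+\beta},d+1)$-separated.
\item The connected components of the SSC graph are exactly the true clusters and the individual outliers.
\end{enumerate}
\end{thm}

The proof is in \ref{app:hard}. On these instances $r/\mu=\lambda^{-\beta}\to\infty$, so a large ratio $r/\mu$ does not by itself secure a fixed saving in the exponent.

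\section{Randomly Sampled Subspaces}\label{sec:random}

We now use the semi-random model. The subspaces are arbitrary, with common dimension $d$ and largest pairwise affinity $\mathcal A$. Independently for each point, we draw a uniform unit vector in its subspace, add $\mathcal N(\vc 0,\sigma^2\vc I)$ noise and normalise. Both theorems below are proved in \ref{app:random}.

\subsection{Effect of affinity and noise}

\begin{thm}\label{thm:noisy}
There is an absolute constant $C$ with the following property. Fix $\beta>0$ and $\delta\in(0,1)$. Assume \eqref{eq:regime}, $d\le D/2$, $\lambda\le1/2$, $\sigma\ge0$ and
\[
C\left(\frac{\mathcal A\log N}{\sqrt d}+\sqrt{\frac{\log N}D}\right)\le\lambda^{1+\beta}.
\]
With probability $1-o(1)$, SSC makes no false connection, and a safe filter computed in time $N^{2-\delta\beta/(16+8\beta)+o(1)}$ answers every column whose cluster has at most $N^{1-\delta}$ points.
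\end{thm}

At the usual scale $\lambda\asymp d^{-1/2}$ \cite{SEC}, the hypothesis reads $\mathcal A\lesssim d^{-\beta/2}/\log N$ and $D\gtrsim d^{1+\beta}\log N$. The affinity condition is thus within an arbitrarily small power of $d$ of the condition $\mathcal A\lesssim1/\log N$ in \cite{SEC,HB}. Clusters may have only $O(d)$ points each.

\subsection{Effect of subspace dimension and intersection}

In low dimension the sampling supplies the margin. The first two parts of the next theorem put no condition on the position of the subspaces, which may intersect.

\begin{thm}\label{thm:clean}
Fix $\gamma\in(0,1]$ and $C>0$. Assume \eqref{eq:regime}, $\sigma=0$, $2\le d\le C\log N$ and $\min_\ell N_\ell\ge N^{\gamma-o(1)}$. With probability $1-o(1)$, one can compute a safe filter that answers every column on which SSC makes no false connection. Its running time and $Nn$ are at most
\begin{enumerate}
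\item $N^{2-c}$, for some $c=c(\gamma,C)>0$;
\item $N^{2-\gamma+o(1)}$, if $d=o(\log N)$;
\item $N^{1+o(1)}$, if $d=o(\log N)$, $\max_\ell N_\ell\le N^{\gamma+o(1)}$ and all principal angles between distinct subspaces exceed a positive constant. In this case SSC makes no false connection.
\end{enumerate}
\end{thm}

Part 2 with $\gamma=1$ and part 3 attain the goal of \cite{TGG} up to a factor $N^{o(1)}$, and the solutions obtained are exactly those of SSC.

\section{Conclusion}\label{sec:conc}

The gap that certifies the correctness of SSC also controls its cost. Approximate search across that gap yields the exact solutions, and under OVH no algorithm keeps a fixed saving as the exponent of the gap tends to zero.

Our results are asymptotic. The polynomial factor in $D$ is large, and we make no claim of practical speed. We treat the Lasso form of SSC only. The lower bound uses outliers and adversarial points, and it does not determine the optimal exponent for a given $\beta$. Whether a similar bound holds for semi-random data without outliers remains open.

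\appendix
\renewcommand{\thethm}{\Alph{section}.\arabic{thm}}

\section{Analysis of the Reductions}\label{app:red}

We first build the listing routine.

\begin{lem}\label{lem:list}
Suppose that the search routine of Theorem~\ref{thm:main} never errs. Then $N$ queries in the unit ball can each be given a complete or a crowded answer in total time $O(BN^\alpha K^{2-\alpha}\log N)$.
\end{lem}
\begin{proof}
Pad with zero vectors so that $N$ is a power of two, and place the data at the leaves of a complete binary tree. Ask every query at the root. Whenever a node returns a vector, ask that query at both of its children on the next level.

If more than $K$ nodes of one level return vectors for a query, stop that query. The nodes hold disjoint sets, so we have a crowded answer. Otherwise the query reaches every leaf with absolute inner product at least $s$, because no ancestor of such a leaf may answer ``none''. Checking the leaves reached gives a complete answer.

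On a level with $g$ nodes, each query is asked at most $\min\{g,2K\}$ times. Split the queries at each node into batches of size $N/g$. There are at most $g+g\min\{g,2K\}$ batches, each costing $B(N/g)^\alpha$. Since $\min\{g,2K\}\le g^{\alpha-1}(2K)^{2-\alpha}$, the level costs $O(BN^\alpha K^{2-\alpha})$.
\end{proof}

Next we record the usual volume argument in the form that we need. Write $f=f_i$ and $\epsilon=\lambda^2\Delta^2/8$.

\begin{lem}\label{lem:ell}
Let $P$ be a closed convex set containing the ball of radius $\Delta$ about the origin. Let $\vc v^*$ minimise $f$ on $P$, and put
\[
\mathcal B=\{(1-\epsilon)\vc v^*+\epsilon\vc w:\|\vc w\|\le\Delta\}\subseteq P.
\]
Make $T$ central cuts, starting from the ball of radius $1/\lambda$. Suppose that each cut either retains $\mathcal B$ or is made along $\nabla f(\vc c)$ at a centre $\vc c\in P$. Then some centre of the second kind has $f(\vc c)\le f(\vc v^*)+\Delta^2/4$.
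\end{lem}
\begin{proof}
If a gradient vanishes, that centre is optimal. Assume that none does. Since $\vc 0\in P$ we have $\|\vc v^*\|\le1/\lambda$, so $\mathcal B$ lies in the initial ball. Each cut multiplies the volume by at most $e^{-1/(2D+2)}$ \cite{GLS}. By the choice of $T$, the last ellipsoid has less volume than $\mathcal B$, whose radius is $\epsilon\Delta$.

Hence some cut of the second kind removes a point $\vc b=(1-\epsilon)\vc v^*+\epsilon\vc w$ of $\mathcal B$. Convexity gives
\[
f(\vc c)\le f(\vc b)\le f(\vc v^*)+\epsilon f(\vc w)\le f(\vc v^*)+2\epsilon/\lambda^2=f(\vc v^*)+\Delta^2/4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Vectors returned by the search can be checked. Repeating each call $O(\log(NT))$ times and keeping any valid vector makes all lists correct, except with probability $1/(2N)$. When the lists are correct, every recorded centre lies in $P_i$. We use the projection inequality
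\begin{equation}\label{eq:strong}
f(\vc v)\ge f(\vc v_i)+\tfrac12\|\vc v-\vc v_i\|^2\qquad(\vc v\in P_i).
\end{equation}
The value $u$ is computed by Lemma~\ref{lem:ell}, with the at most $n$ constraints in $\Omega$ checked directly.

\emph{A returned set is correct.} We always have $f_\Omega\le f(\vc v_i)$. If $\Omega$ is returned, then $f(\hat{\vc c})\le f(\vc v_i)+\Delta^2/2$, so $\|\hat{\vc c}-\vc v_i\|\le\Delta$ by \eqref{eq:strong}. Each $j\in E_i$ then satisfies $|\ip{\hat{\vc c}}{\vc x_j}|\ge r-\Delta\ge s$. The list of $\hat{\vc c}$ is complete, so $E_i\subseteq\Omega$.

\emph{A separated column is answered.} Form $\mathcal B$ from $P=P_i$ and $\vc v^*=\vc v_i$. It lies in $P_i$ and in the unit ball. It is therefore retained by cuts made because $\|\vc c\|>1$ or because a constraint is violated. If $j\ne i$ is not exceptional, then
\[
|\ip{\vc b}{\vc x_j}|\le(1-\epsilon)\mu+\epsilon\Delta\le t\qquad(\vc b\in\mathcal B).
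\]
A crowded cut along such a $j$ also retains $\mathcal B$, since $|\ip{\vc c}{\vc x_j}|>t$.

Given the past, a round chooses $i$ or an exceptional index with probability at most $(n+1)/K=1/(2T)$. A run thus avoids all such choices with probability at least $1/2$, and some run does so with probability at least $1-N^{-3}$. Lemma~\ref{lem:ell} then gives $f(\hat{\vc c})\le f(\vc v_i)+\Delta^2/4$.

As before, $\|\hat{\vc c}-\vc v_i\|\le\Delta$ and $E_i\subseteq\Omega$. Hence $f_\Omega=f(\vc v_i)$, and the final test is passed. Every $j\in\Omega$ has $|\ip{\vc v_i}{\vc x_j}|\ge s-\Delta>\mu$, so $|\Omega|\le n$. A union bound over $i$ gives the stated probability.

\emph{Running time.} We apply Lemma~\ref{lem:list} $O(T\log N)$ times, with $K=O(Tn)$. All other work costs $O(NT(D^2+KD)\log N)$. Since $Nn\le N^\alpha n^{2-\alpha}$, the bound follows.
\end{proof}

For the converse we hide each query inside a residual.

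\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Add two coordinates to make all queries and data vectors unit vectors, without changing the inner products between the two lists. Put $w=t/2$, so that $\lambda=ws_0$. In $O(w^{-2}\log M)$ further coordinates choose a random unit vector $\vc h_q$ for each query. With high probability their pairwise inner products are at most $w$ in absolute value.

Form a dataset from the data vectors, the $\vc h_q$, and the points
\[
\vc x_q=\sqrt{1-w^2}\,\vc h_q+w\vc q.
\]
Regressing $\vc x_q$ on $\vc h_q$ alone leaves the residual $\vc e=\lambda\vc h_q+w\vc q$, of norm $\lambda/r$. Its inner products with the other $\vc h_{q'}$ and $\vc x_{q'}$ are at most $\lambda w+w^2\le wt$ in absolute value. Note that $wt=\lambda\mu/r$.

If all data vectors have $|\ip{\vc q}{\vc y}|\le t$, then $\vc e$ is the true residual and the column is $(r,\mu,1)$-separated. The filter must return $\{\vc h_q\}$. If some $|\ip{\vc q}{\vc y}|\ge s$, then $|\ip{\vc e}{\vc y}|>\lambda$, so the filter cannot return $\{\vc h_q\}$. We flag a query when the output differs from $\{\vc h_q\}$.

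Now split both lists into blocks of size about $\sqrt M$. Apply this test to each of the $O(M)$ pairs of blocks, taking majorities over $O(\log M)$ repetitions. For each query, scan one flagged data block if there is one. The tests cost $O(BM^{1+\alpha/2}\log M)$ and the scans cost $O(DM^{3/2})$.
\end{proof}

\section{Solving the Search Problem}\label{app:search}

Andoni and Indyk \cite{AI} solve the Euclidean $c$-approximate near neighbour problem for $M$ points and $M$ queries in time $DM^{1+1/c^2+o(1)}$, for every fixed $c>1$. Pad to unit vectors as above, include both signs, and use $\|\vc q-\vc y\|^2=2-2\ip{\vc q}{\vc y}$. This gives the following.

\begin{lem}\label{lem:lsh}
Fix $\rho\in(0,1)$. If $(1-s)/(1-t)<\rho$, then $\Search(s,t)$ can be solved with probability $2/3$ in time $DM^{1+\rho+o(1)}$.
\end{lem}

The next lemma is Valiant's method \cite{Val} with the random features of \cite{KK}. We include a proof because we need it with no bound on the number of inner products between $t$ and $s$.

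\begin{lem}\label{lem:fmm}
For $0<t<s\le1$, $\Search(s,t)$ can be solved with probability $2/3$ in time $Dt^{-2}M^{2-\theta+o(1)}$, where $\theta=\log(s/t)/(4\log(3/t^2))$.
\end{lem}
\begin{proof}
Let $h\ge0$ be the largest even integer with $(3/t^2)^h\le M^{1/4}$. Then $t^2M^\theta\le(s/t)^h\le M^{1/8}$. Put $g=\lfloor(s/t)^h/4\rfloor$. If $g=0$, comparing all pairs meets the bound. Otherwise split the data into groups $Y$ of size $g$ and consider
\[
F(\vc q,Y)=\sum_{\vc y\in Y}\ip{\vc q}{\vc y}^h.
\]
This is at least $s^h$ if some absolute inner product reaches $s$, and at most $s^h/4$ if none exceeds $t$.

Let $\phi(\vc y)=\prod_{a=1}^h\ip{\boldsymbol\xi_a}{\vc y}$, with independent random sign vectors $\boldsymbol\xi_a$. Then $\phi(\vc q)\sum_{\vc y\in Y}\phi(\vc y)$ has mean $F(\vc q,Y)$. Its second moment is at most $g^23^h$, since $\mathbb E\ip{\boldsymbol\xi}{\vc y}^4\le3$. The average of $m=4\lceil M^{1/4}\rceil$ copies has variance at most $s^{2h}/64$. With high probability, medians of $O(\log M)$ such averages estimate every $F(\vc q,Y)$ with error below $s^h/4$. For each query, scan one group whose estimate is at least $s^h/2$, if there is one. This gives a valid answer.

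One set of averages is an $M\times m$ by $m\times\lceil M/g\rceil$ matrix product. An $L\times L^{0.3}$ by $L^{0.3}\times L$ product takes $L^{2+o(1)}$ operations \cite{LG}. For large $M$ we have $m\le(M/g)^{0.3}$, so our product costs $M^{2+o(1)}/g$. Features and scans cost $DM^{5/4+o(1)}$, which is within the bound because $\theta\le1/8$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fast}]
Apply Theorem~\ref{thm:main} and Lemma~\ref{lem:fmm} with $s=r(1-1/\log N)$ and $t=\mu(1+1/\log N)$. This changes $\theta$ by $o(1)$. For the last claim use $\log3\le2\log(1/r)$.
\end{proof}

\section{Analysis of the Lower Bound}\label{app:hard}

We need Rubinstein's protocol for set disjointness \cite{Rub}, in the following form.

\begin{thm}[Rubinstein]\label{thm:rub}
For every $\zeta>0$ there are a constant $Q$ and, for all large $m_0$, a polynomial time protocol as follows. Alice holds $a\in\{0,1\}^{m_0}$ and Bob holds $b\in\{0,1\}^{m_0}$. Alice receives at most $\zeta m_0$ bits of advice. They toss shared coins, Bob sends one of $Q$ symbols, and Alice accepts or rejects. If $a\perp b$, some advice makes her always accept. Otherwise she accepts with probability at most $1/2$ for every advice.
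\end{thm}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Take $c$ from OVH for $\varepsilon/2$, with logarithms to base two. Use Theorem~\ref{thm:rub} with $\zeta=\varepsilon/(4c)$, enlarging $Q$ to a power of four. Let $G=2^k$ be the least power of two above $(\log M)^5$.

\emph{Step 1: isolating a pair.} Suppose that the two lists contain an orthogonal pair. Append $(0,1)$ to each $a$ and $(1,0)$ to each $b$. A vector can now be discarded by replacing it with the all ones vector. Keep each $a$ with probability $2^{-i}$ and each $b$ with probability $2^{-j}$. For a suitable $i$, with constant probability exactly one kept $a$ has an orthogonal partner. For a suitable $j$, with constant probability exactly one of its partners is kept. We try all $O(\log^2M)$ pairs $(i,j)$ and all $O(M^{\varepsilon/4})$ advice strings. So assume that $(a^*,b^*)$ is the only orthogonal pair and that the advice is right for it.

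\emph{Step 2: sets.} Repeat the protocol $k$ times, accepting only if every repetition accepts. Draw $G^2$ independent coin sequences for the repeated protocol. For sequence $j$, let $\omega_b(j)\in[Q]^k$ be Bob's message, and let $V_a(j,\omega)\in\{0,1\}$ be Alice's verdict on message $\omega$. Give each $a$ a random subset $H_a\subset[G^3]$ of size $G^2$, and each $b$ a random element $h_b\in[G^3]$. Define
\begin{align*}
A_a&=\{(j,\omega,V_a(j,\omega),h):j\in[G^2],\ \omega\in[Q]^k,\ h\in H_a\},\\
B_b&=\{(j,\omega_b(j),1,h_b):j\in[G^2]\}.
\end{align*}
With probability $1/G$ we have $h_{b^*}\in H_{a^*}$, and then $B_{b^*}\subseteq A_{a^*}$. Chernoff bounds show that, except with probability $O(M^2e^{-G/3})$,
\begin{equation}\label{eq:overlap}
\frac{|A_a\cap A_{a'}|}{|A_a|}\le\frac2G\quad(a\ne a'),\qquad
\frac{|A_a\cap B_b|}{|B_b|}\le\frac2G\quad((a,b)\ne(a^*,b^*)).
\end{equation}
We repeat this step $O(G)$ times and assume both events.

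\emph{Step 3: points.} Put
\[
\rho=\sqrt{|B_b|/|A_a|}=Q^{-k/2}/G,\quad w=\rho/G,\quad\lambda=w\rho/2,\quad m=16G^2/w^4.
\]
Let $\mathcal S_a$ be the coordinate subspace on $A_a\times[m]$, of dimension $d=m|A_a|$. Let $\vc y_{a,0}$ be the normalised indicator of these coordinates. For $1\le j\le d$, obtain $\vc y_{a,j}$ from it by changing the sign of the $j$th one. Call these $d+1$ points the \emph{core} of $\mathcal S_a$. Their only linear relation is $\sum_{j\ge1}\vc y_{a,j}=(d-2)\vc y_{a,0}$, so they are in general position. Moreover
\[
\eta:=\|\vc y_{a,j}-\vc y_{a,0}\|=2/\sqrt d\le\lambda/G^2.
\]

For each $b$, draw $\boldsymbol\tau_b\in\{\pm m^{-1/2}\}^m$ uniformly among the vectors with $m(1+w)/2$ positive entries. For $b\ne b'$, $\ip{\boldsymbol\tau_b}{\boldsymbol\tau_{b'}}$ has mean $w^2$. By Hoeffding's inequality it lies in $[0,2w^2]$ except with probability $2e^{-2G^2}$, and we assume this for all pairs. Let $\vc x_b$ be the tensor product of the normalised indicator of $B_b$ with $\boldsymbol\tau_b$.

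The dataset consists of the cores and the $\vc x_b$. All coordinates are zero or signed powers of two. The quantities $d$, $D$ and $1/\lambda$ are polylogarithmic in $M$, and $N=M(d+2)$. The point $\vc x_{b^*}$ lies in $\mathcal S_{a^*}$, and the other $\vc x_b$ are outliers. By \eqref{eq:overlap}, affinities and outlier projections are at most $\sqrt{2/G}$. This proves properties 1--3. We also have:
\begin{itemize}
\item[(i)] $\ip{\vc x_{b^*}}{\vc y_{a^*,0}}=w\rho=2\lambda$.
\item[(ii)] Apart from pairs of $\vc x_{b^*}$ with its own core, the absolute inner product of any $\vc x_b$ with another point is at most $\max\{2w^2,\,2w\rho/G+\eta\}\le5\lambda/G$.
\item[(iii)] A core point has absolute inner product at most $2/G$ with every point outside its core.
\end{itemize}

\emph{Step 4: the SSC solution.} By (ii), each outlier has a zero column and is its own residual.

Regress a core point $\vc y$ on the rest of its core, with solution $\vc z$ and residual $\vc e$. Another core point lies at distance $\eta$, so $\vc z\ne\vc 0$ and $\|\vc e\|\ge\lambda$. Optimality gives
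\[
\|\vc e\|^2+\lambda(1-\|\vc e\|)\le\|\vc e\|^2+\lambda\|\vc z\|_1=\ip{\vc e}{\vc y}\le\lambda+\eta\|\vc e\|.
\]
Hence $\|\vc e\|\le\lambda+\eta$ and $\ip{\vc e}{\vc y}\ge\lambda$. It follows that
\[
\|\vc e-\lambda\vc y\|^2\le2\lambda\eta+\eta^2\le4\lambda^2/G^2.
\]
By (iii), $\vc e$ has absolute inner product at most $4\lambda/G$ with every point outside the core. It is therefore the true residual.

Next regress $\vc x_{b^*}$ on the core of $\mathcal S_{a^*}$, with solution $\vc z$ and fitted vector $\vc u$. By (i), $\vc z\ne\vc 0$. Since $\|\vc u-(\sum_jz_j)\vc y_{a^*,0}\|\le\eta\|\vc z\|_1$, comparison with the zero solution gives
\[
\lambda\|\vc z\|_1+\tfrac12\|\vc u\|^2\le\ip{\vc x_{b^*}}{\vc u}\le2\lambda\|\vc u\|+2\eta\|\vc z\|_1.
\]
Thus $(\lambda-2\eta)\|\vc z\|_1\le2\lambda^2$, so $\|\vc z\|_1\le3\lambda$. By (ii) and (iii), the residual has absolute inner product at most $11\lambda/G$ with every point outside this cluster. It too is the true residual.

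Since $\lambda=\frac12G^{-3-\log Q}$, property 4 holds for large $M$ with $\beta=1/(6+2\log Q)$.

For property 5 it remains to show that each core is connected. By general position, the solution for $\vc y_{a,j}$ with $j\ge1$ is unique. It is therefore invariant under permutations of the other positive indices, and it has the same form for every $j$. As it is nonzero, either every $\vc y_{a,j}$ is joined to $\vc y_{a,0}$ or they are all joined to one another. The column of $\vc y_{a,0}$ is nonzero too, so the core is connected in both cases.

\emph{Step 5: the contradiction.} Run the supposed algorithm on each constructed dataset, stopping it at its time bound. If it labels any $\vc x_b$ as an inlier, test one such $b$ against all $a$. We never report a false pair, and we find a true one with constant probability. The total time is $M^{\varepsilon/4+2-\varepsilon+o(1)}=O(M^{2-\varepsilon/2})$, contradicting OVH.
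\end{proof}

\section{Analysis of Randomly Sampled Subspaces}\label{app:random}

\begin{proof}[Proof of Theorem~\ref{thm:noisy}]
Regress $\vc x_i$ on its own cluster $\ell$, and call the residual $\vc e$. Then $\|\vc e\|\le1$. The law of $\vc e$ is invariant under separate orthogonal maps of $\mathcal S_\ell$ and $\mathcal S_\ell^\perp$, because the law of the cluster is. A point $\vc x$ of another cluster $m$ is independent of $\vc e$ and has the corresponding invariance. With $\vc P_\ell$ the projection onto $\mathcal S_\ell$,
\[
\ip{\vc e}{\vc x}=\ip{\vc P_\ell\vc e}{\vc P_m\vc x}+\ip{\vc P_\ell^\perp\vc e}{\vc P_m\vc x}+\ip{\vc e}{\vc P_m^\perp\vc x}.
\]

A uniform unit vector $\vc u\in\Real^k$ satisfies $\Pr(|u_1|>a)\le2e^{-ka^2/2}$. Each bound below follows from this with probability $1-O(N^{-4})$. The last two terms are $O(\sqrt{\log N/D})$. For the first, let $\vc u$ be the direction of $\vc P_m\vc x$, written in principal vectors with angles $\vartheta_k$. Then
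\[
\|\vc P_\ell\vc u\|^2=\sum_ku_k^2\cos^2\vartheta_k\le d\mathcal A^2\max_ku_k^2=O(\mathcal A^2\log N).
\]
The direction of $\vc P_\ell\vc e$ is uniform and independent of $\vc u$, so the first term is $O(\mathcal A\log N/\sqrt d)$.

A union bound gives $|\ip{\vc e}{\vc x}|\le\lambda^{1+\beta}<\lambda$ for all such pairs. The restricted residuals are thus the true ones, there are no false connections, and column $i$ is $(\lambda,\lambda^{1+\beta},N_\ell)$-separated. Since $\lambda^{1+\beta}\ge D^{-1/2}$, Corollary~\ref{cor:fast} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clean}]
For a uniform unit vector $\vc u\in\Real^d$ and $0\le a\le1$, we use the standard cap bounds
\begin{equation}\label{eq:cap}
\frac{(1-a^2)^{(d-1)/2}}{\sqrt{2\pi d}}\le\Pr(u_1\ge a)\le\frac{(1-a^2)^{(d-1)/2}}2.
\end{equation}
Fix $\kappa\in(0,\gamma)$. For $j=0,\dots,5$ put
\[
\kappa_j=\kappa+j(\gamma-\kappa)/6,\qquad a_j=\sqrt{1-N^{-2\kappa_j/(d-1)}}.
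\]
Then
\[
\frac{1-a_{j+1}}{1-a_j}\le\frac{1-a_{j+1}^2}{1-a_j^2}=N^{-(\gamma-\kappa)/(3d-3)}=:\rho_N\le e^{-(\gamma-\kappa)/(3C)}<1.
\]
In particular $a_{j+1}-a_j=\Omega(N^{-2})$.

Take an $N^{-3}$-net of the unit sphere of each subspace. The nets have $\exp(O(\log^2N))$ points in total. Let $\vc w$ be a net point in $\mathcal S_\ell$. Its inner product with any data point is distributed as $u_1$ times a number in $[0,1]$, and this number is $1$ in cluster $\ell$. By \eqref{eq:cap} and Chernoff bounds, the following hold except with probability $\exp(-N^{\Omega(1)})$:
\begin{itemize}
\item at least two points of cluster $\ell$ have $\ip{\vc w}{\vc x_j}\ge a_5$;
\item at most $2N^{1-\kappa}$ points have $|\ip{\vc w}{\vc x_j}|\ge a_0$, and at most $2N_\ell N^{-\kappa}$ of them are in cluster $\ell$.
\end{itemize}
With probability $1-o(1)$ these statements hold on all the nets. They then hold for every unit $\vc w\in\mathcal S_\ell$, with $a_4$ in place of $a_5$ and $a_1$ in place of $a_0$.

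If column $i$ has no false connection, then $\vc e_i\in\mathcal S_\ell$. Apply the two statements to the direction of $\vc e_i$. The first gives $a_4\|\vc e_i\|\le\lambda$. The second then shows that the column is $(a_4,a_1,2N^{1-\kappa})$-separated. Use Theorem~\ref{thm:main} with $s=a_3$ and $t=a_2$, and Lemma~\ref{lem:lsh} with a constant $\rho\in(\rho_N,1)$. The time is $N^{2-\kappa(1-\rho)+o(1)}$, which also bounds $Nn$. This proves part 1.

If $d=o(\log N)$, then $\rho_N\to0$. Letting $\rho\downarrow0$ and $\kappa\uparrow\gamma$ proves part 2.

For part 3, let $\vc e$ be the residual of $\vc x_i$ on its own cluster. Again $a_4\|\vc e\|\le\lambda$. Since $a_1\to1$, the angle condition gives
\[
|\ip{\vc e}{\vc x_j}|\le a_1\|\vc e\|\le\lambda a_1/a_4<\lambda
\]
for every point of another cluster. So $\vc e=\vc e_i$, and only points of cluster $\ell$ can be exceptional. We may take $n=N^{\gamma-\kappa+o(1)}$, and the time is at most $N^{1+\rho+\gamma-\kappa+o(1)}$. Letting $\rho\downarrow0$ and $\kappa\uparrow\gamma$ completes the proof.
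\end{proof}

\end{document}
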